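# Separating Weak from Spurious Factors in Noisy and Asynchronous High-Frequency Data: The Gaussian Detection Boundary up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronising and de-noising a large panel of prices one asset at a time can give its realised volatility matrix more spiked eigenvalues than there are factors. We ask how weak a true factor can be and still be told apart from these spurious ones. We observe $p$ filtered prices on a grid of $N$ points, with $p$ at most polynomial in $N$. The latent prices follow a drift-free Gaussian model with boundedly many factors, a nearly constant loading space and bounded idiosyncratic eigenvalues. The filtering errors are Gaussian and independent across grid cells, and their average variance is at most of order $\rho\in[1,N]$ times the mesh. Their cross-sectional covariance is unknown, and is otherwise restricted only by a stability condition over time. With $s=N/\sqrt\rho$, we show that the smallest factor strength at which the factor number can be estimated consistently is, up to logarithmic factors,
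$$1+(p/s)^{1/2}(1+p/N)^{1/8}+p/s^2 .$$
For $\rho=1$ and $N\le p\le N^{11/3}$ this is $(p/N)^{5/8}$, in place of the classical $(p/N)^{1/2}$. A multi-scale principal component method attains the boundary. The factor $(1+p/N)^{1/8}$ disappears when the error covariance is known.

## 1 Introduction

Large volatility matrices are commonly estimated by removing a few principal components and shrinking what remains, so the number of factors has to be chosen first. For high-frequency data, this choice and the associated principal component analysis (PCA) are studied by Aït-Sahalia and Xiu (2017), Kong (2017) and Pelger (2019). Dai, Lu and Xiu (2019) and Chen, Mykland and Zhang (2020) add microstructure noise and asynchronous trading. The theory in these papers is built on pervasive factors, whose eigenvalues grow in proportion to the number of assets $p$.

Li, Linton and Zhang (2024), henceforth LLZ, estimate spot volatility matrices in two steps. They pass each price series through a kernel filter, and then apply local PCA to the filtered panel. Their theory takes the factor number as known and uses a common bandwidth. Their implementation selects a bandwidth for each asset and counts factors by the eigenvalue ratio of Ahn and Horenstein (2013). It finds nine factors on a calm day and two on a turbulent one.

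In this framework a large eigenvalue need not be a factor, for two reasons. First, assets that are smoothed differently load on different moving averages of the same factor, and each such average adds a spike. Second, LLZ place no restriction on the correlation of the noise across assets. Both effects can produce eigenvalues as large as those of pervasive factors. This leads to the question of the present paper: *how strong must a true factor be before it can be separated from the spurious factors in a filtered panel?*

Related distortions are well documented. Shanken (1987) studies the effect of nonsynchronous prices on the factor structure of returns, and Kong, Liu and Wu (2025) correct eigenvalues for stale prices. The closest model we know is that of Li, Chen and Linton (2023). They allow a fixed number of noise factors and separate them from price factors by a second PCA on cumulated components, in the spirit of Bai and Ng (2004). For $N$ independent observations without errors, the critical factor strength is of order $(p/N)^{1/2}$ (Baik, Ben Arous and Péché, 2005; Onatski, Moreira and Hallin, 2013). Reiß and Winkelmann (2023) derive detection rates for the rank of a spot covariance matrix in fixed dimension. We are not aware of a detection boundary for large panels whose errors have an unrestricted cross-sectional structure.

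We obtain such a boundary, up to logarithmic factors. Let $N$ be the number of grid points, let $\rho\in[1,N]$ bound the order of the ratio of the error variance to the mesh, and put $s=N/\sqrt\rho$. The boundary is
$$\theta_*=1+\Big(\frac ps\Big)^{1/2}\Big(1+\frac pN\Big)^{1/8}+\frac p{s^2}.\tag{1.1}$$
When $p\le N$ and $\rho=1$, factors of polylogarithmic strength can therefore be counted in the presence of spurious eigenvalues of order $p$. When $p$ exceeds $N$, the error directions can no longer all be learned, and the exponent of $p$ rises from $1/2$ to $5/8$. For still larger $p$, a single spurious factor can hide a true one, and the exponent becomes $1$.

Our model needs neither pervasive factors nor a sparse idiosyncratic matrix. In other respects it is narrower than that of LLZ. Prices are drift-free and Gaussian, the loading space is nearly constant over the window, the idiosyncratic eigenvalues are bounded, and $p$ is at most polynomial in $N$. The errors are Gaussian, independent across grid cells, and have a cross-sectional structure that is stable over time. The exponent $5/8$ is shown to be necessary by means of cross-sectionally correlated noise. For $\rho=1$, the last term of (1.1) is necessary under asset-specific smoothing alone.

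Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. Appendices A and B contain the proofs. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semi-definite order, and $\ell=\log N$. For matrices, $A\asymp B$ means $cB\preceq A\preceq CB$ with positive constants $c,C$.

## 2 Model and methodology

### 2.1 Filtered prices

On a window $[0,T]$, which may be a short neighbourhood of a time $\tau$, the latent prices satisfy
$$dX_t=\Lambda(t)\,dW_t^F+\sigma_t^U\,dW_t^U,\qquad X_0=0.\tag{2.1}$$
Here $W^F$ and $W^U$ are independent standard Brownian motions of dimensions $k$ and $p$. Put $\Sigma_U(t)=\sigma^U_t(\sigma_t^U)^\top$ and $\Sigma_X(t)=\Lambda(t)\Lambda(t)^\top+\Sigma_U(t)$.

Let $\Delta=T/N$ and $t_j=j\Delta$. We observe
$$\widetilde X_{i,j}=\int X_{i,t}\,w_{i,j}(dt)+\varepsilon_{i,j},\qquad i=1,\dots,p,\quad j=1,\dots,N,\tag{2.2}$$
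where $w_{i,j}$ is a probability measure on the cell $[t_{j-1},t_j]$ and $\varepsilon_{i,j}$ is the noise left after filtering. The measures need not be known. A point mass at the last trade in the cell gives previous-tick sampling. Normalised kernel weights give the filter of LLZ, with any asset-specific bandwidths that fit inside a cell.

Define the vectors
$$x_j=\frac{X_{t_j}-X_{t_{j-1}}}{\sqrt\Delta},\qquad e_j=\frac{\widetilde X_j-X_{t_j}}{\sqrt\Delta},\qquad y_j=\frac{\widetilde X_j-\widetilde X_{j-1}}{\sqrt\Delta}=x_j+e_j-e_{j-1},\tag{2.3}$$
with $\widetilde X_0=e_0=0$. The error $e_j$ combines smoothing, staleness and noise. We write $\Omega_j=\mathsf{Cov}(e_j)$.

### 2.2 Factor strength

Let $\Lambda=\Lambda(\tau)$. The strength of the weakest factor is $\lambda_{\min}(\Lambda^\top\Lambda)$, the $k$-th eigenvalue of the common spot volatility matrix at $\tau$. Pervasive factors have strength of order $p$. We allow the $k$ factors to have strengths of different orders, and their loadings may lie in directions where the errors are large.

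### 2.3 Estimation of the factor number

Let $n=\lfloor N/4\rfloor$ and form four blocks $\mathcal J_q=\{(q-1)n+1,\dots,qn\}$, $q=1,\dots,4$. Given an integer $H$, cut block $q$ into $M=\lfloor n/(2H)\rfloor$ stretches of $2H$ cells and discard any remainder. Let $Z_q(H)$ be the $p\times M$ matrix whose column for the stretch $\{j_0+1,\dots,j_0+2H\}$ is
$$\frac1{H\sqrt{n\Delta}}\sum_{j=1}^H\big(\widetilde X_{j_0+H+j}-\widetilde X_{j_0+j}\big).\tag{2.4}$$
These are non-overlapping versions of the pre-averaged returns of Jacod et al. (2009). A larger $H$ damps the errors but leaves fewer columns. Our estimator uses different values of $H$ in different directions of $\mathbb R^p$. Set
$$\vartheta=\ell^7\theta_*,\qquad H_0=\lfloor N/\ell^2\rfloor .$$

*Step 1: sort the directions.* Take an orthonormal eigenbasis of $\widehat\Psi=n^{-1}\sum_{j=2}^ny_jy_j^\top$, in decreasing order of eigenvalues. For $r=1,2,4,\dots$ with $r\le p$, let $\Pi_r$ project onto the eigenvectors of ranks $r,\dots,(2r-1)\wedge p$. Put
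$$H_r=H_0\wedge\Big\lceil(\rho p)^{1/2}\,[r(r\wedge N)]^{-1/4}\Big\rceil.\tag{2.5}$$

*Step 2: extract candidate portfolios.* For each $r$, compute
$$K_r=Z_2(H_r)^\top\,\Pi_r\,Z_3(H_r).$$
Let $\Xi_r$ be the diagonal matrix of its singular values exceeding $2\vartheta$, and let $V_r$ hold the corresponding left singular vectors. Define
$$\Phi_r=\Pi_rZ_2(H_r)V_r\Xi_r^{-1/2},\qquad \Phi=(\Phi_1,\Phi_2,\Phi_4,\dots).$$

*Step 3: count at the coarsest scale.* Let
$$\widehat k=\#\big\{\text{singular values of }\Phi^\top Z_4(H_0)\text{ exceeding }\vartheta^{1/2}\big\},\tag{2.6}$$
with $\widehat k=0$ if $\Phi$ has no columns.

Step 2 uses the cross-data-matrix device of Yata and Aoshima (2010): multiplying two independent blocks removes the bias that the idiosyncratic variances would cause. One factor may show up for several values of $r$, and Step 3 merges these copies. The method does not estimate the filters or the number of spurious factors.

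## 3 Main theoretical results

### 3.1 Regularity conditions

Fix a constant $C_0\ge3$.

**Assumption 1.** *The coefficients in (2.1) are non-random, $k\le C_0$, $\|\Lambda\|_F^2\le C_0p$ and $\|\Sigma_U(t)\|\le C_0$. Moreover $\Lambda(t)=\Lambda\sigma_t^F+R(t)$, where the $k\times k$ matrix $\sigma_t^F$ has singular values in $[1/C_0,C_0]$ and $\|R(t)\|_F^2\le\theta_*$.*

**Assumption 2.** *(i) The measures $w_{i,j}$ are non-random. For each $j$, the vector $\varepsilon_j$ and the Brownian increments within cell $j$ are jointly centred Gaussian. These collections are independent over $j$.*

*(ii) $\mathsf{tr}\,\Omega_j\le C_0\rho p$ for all $j$.*

*(iii) The block averages $\overline\Omega_q=n^{-1}\sum_{j\in\mathcal J_q}\Omega_j$ satisfy*
$$\overline\Omega_q\preceq C_0\big[\overline\Omega_1+(1+\ell\rho p/N)I_p\big],\qquad q=2,3,4.$$

**Assumption 3.** *$N,p\to\infty$ with $p\le N^{C_0}$, and $\rho\in[1,N]$ is known.*

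**Remark 3.1.** (i) Assumption 1 requires no smoothness of the factor or idiosyncratic volatilities. The remainder $R(t)$ accommodates $\delta$-Hölder loadings when $pT^{2\delta}$ is at most a small multiple of $\theta_*$. Coefficients and trading times that are independent of the Brownian motions are covered by conditioning. Leverage effects are not covered.

(ii) Assumption 2 does not bound the rank of $\Omega_j$, and its largest eigenvalue may be of order $\rho p$. Within a cell, the noise may be correlated with the price. Without noise, $\mathsf{tr}\,\Omega_j\le\sup_t\mathsf{tr}\,\Sigma_X(t)=O(p)$, which corresponds to $\rho=1$. For $T=1$, noise with standard deviation $N^{-\beta}$, as in LLZ, corresponds to $\rho=N^{1-2\beta}$ and $s=N^{1/2+\beta}$.

(iii) Assumption 2(iii) says that no large error direction is absent from the first block. It is automatic when $\Omega_j$ is constant. Lemma B.5 verifies it for exogenous noise when the filters and noise covariances are i.i.d. over cells, with arbitrary dependence across assets.

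Let $\mathcal P_k(\theta)$ be the class of $k$-factor models that satisfy Assumptions 1 and 2 and have $\lambda_{\min}(\Lambda^\top\Lambda)\ge\theta$. The last condition is void for $k=0$. Let $\mathcal P_k^0(\theta)$ be the subclass with the following properties: the coefficients are constant, $w_{i,j}$ is the point mass at $t_j$, and the vectors $\varepsilon_j$ are i.i.d., independent of $X$, with coordinate variances at most $2\rho\Delta$.

We call a class $\mathcal A$ of $k$-factor models and a class $\mathcal B$ of $(k+1)$-factor models *indistinguishable* if every sequence of estimators $\check k$ satisfies
$$\liminf\Big[\sup_{\mathsf P\in\mathcal A}\mathsf P(\check k\ne k)+\sup_{\mathsf P\in\mathcal B}\mathsf P(\check k\ne k+1)\Big]\ge1 .$$

### 3.2 Asymptotic theorems

We begin with an elementary description of the spurious factors caused by smoothing.

**Proposition 3.1.** *Let the coefficients be constant, $\|\Sigma_U\|\le C_0$ and $\varepsilon_j=0$. Suppose the assets form a fixed number $G$ of groups, and the rows $\Lambda_i^\top$ of $\Lambda$ satisfy $\sum_i\Lambda_i\Lambda_i^\top\asymp pI_k$ within each group. In group $g$ let*
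$$\widetilde X_{i,j}=\int_0^1X_{i,t_j-bu}\,w_g(du),\qquad 0<b\le\Delta,$$
*where $w_1,\dots,w_G$ are fixed, linearly independent probability measures on $[0,1]$. If $pb/\Delta\to\infty$, then for $j\ge2$ the matrix $\mathsf E(y_jy_j^\top)$ has $k$ eigenvalues of order $p$ and a further $(G-1)k$ of order $pb/\Delta$. The others are at most $C_0$.*

Copies of one compactly supported kernel with a common centre and distinct bandwidths are linearly independent. Each further bandwidth group thus adds $k$ spikes, and these are pervasive when $b$ is of order $\Delta$. The estimator (2.6) is not misled by them.

**Theorem 3.1.** *Under Assumption 3,*
$$\max_{0\le k\le C_0}\ \sup_{\mathsf P\in\mathcal P_k(\ell^9\theta_*)}\mathsf P\big(\widehat k\ne k\big)\to0 .$$

The next theorem shows that the required strength can be lowered only by logarithmic factors.

**Theorem 3.2.** *Let Assumption 3 hold.*

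*(i) Fix $0\le k\le C_0-2$. If $\theta=o(\theta_*/\ell^3)$, then $\mathcal P_k^0(\theta)$ and $\mathcal P_{k+1}^0(\theta)$ are indistinguishable.*

*(ii) If $\theta=o(p/N^2)$, then $\mathcal P_1(\theta)$ and $\mathcal P_2(\theta)$ are indistinguishable even when restricted to models with constant coefficients, no noise, and two known filters, each applied to half of the assets.*

**Remark 3.2.** (i) In the two extreme cases for $\rho$, the order of $\theta_*$ is as follows.

| $\rho=1$ | $\theta_*$ | $\rho=N$ | $\theta_*$ |
|---|---|---|---|
| $p\le N$ | $1$ | $p\le N^{1/2}$ | $1$ |
| $N\le p\le N^{11/3}$ | $(p/N)^{5/8}$ | $N^{1/2}\le p\le N$ | $p^{1/2}N^{-1/4}$ |
| $p\ge N^{11/3}$ | $p/N^2$ | $N\le p\le N^{5/3}$ | $p^{5/8}N^{-3/8}$ |
| | | $p\ge N^{5/3}$ | $p/N$ |

For $\rho=N$ and $T=1$, the class $\mathcal P_k^0$ is the standard model of synchronous ticks with non-shrinking noise, so the lower bound applies to the raw data. In that model the best entrywise rate is $N^{-1/4}$ (Bibinger et al., 2014). Combining it with Weyl's inequality certifies only factors stronger than $pN^{-1/4}$. At $p=N$ this is $N^{3/4}$, whereas the boundary is $N^{1/4}$.

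(ii) The exponent $5/8$ has a heuristic explanation. With $M$ pre-averaged returns, the idiosyncratic terms perturb the cross matrix by $(p/M)^{1/2}$. The errors have total variance $pM^2/s^2$. Only about $N$ directions can be learned from the sample, and errors spread over a large multiple of $N$ directions leave a perturbation of size $pM^2s^{-2}(NM)^{-1/2}$. The two balance at $M=s(N/p)^{1/4}$.

(iii) For smoothing without noise, part (ii) and Case 1 in the proof of part (i) show that Theorem 3.1 is sharp up to logarithms when $p\le N$ or $p\ge N^{11/3}$. We have not shown that smoothing alone forces the exponent $5/8$ in between.

The exponent $5/8$ is the cost of not knowing the error covariance. Let
$$\theta_\circ=1+(p/s)^{1/2}+p/s^2 .$$

**Theorem 3.3.** *Let Assumption 3 hold and suppose that $\Omega_1,\dots,\Omega_N$ are known. Drop Assumption 2(iii), and replace $\theta_*$ by $\theta_\circ$ in Assumption 1. Then some estimator of $k$ is consistent uniformly over $\mathcal P_k(\ell^9\theta_\circ)$, $k\le C_0$. If $\theta=o(\theta_\circ)$ and $k\le C_0-2$, then $\mathcal P_k^0(\theta)$ and $\mathcal P_{k+1}^0(\theta)$ remain indistinguishable.*

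Our last result shows what is lost by working at a single scale.

**Proposition 3.2.** *Let Assumption 3 hold, fix $k\le C_0-2$, and let $H\le N/2$ be any non-random sequence of positive integers. Consider estimators that use only the vectors (2.4) from $\lfloor N/(2H)\rfloor$ disjoint stretches of $2H$ cells. For these estimators, $\mathcal P_k^0(\theta)$ and $\mathcal P_{k+1}^0(\theta)$ are indistinguishable whenever $\theta=o(p^{3/5}s^{-2/5})$.*

For example, when $p=N$ and $\rho=1$, such estimators need strength of order at least $N^{1/5}$, while (2.6) needs only a power of $\log N$.

## 4 Conclusion

In the Gaussian model of Section 3.1, spurious factors created by filtering, stale prices and correlated noise can be separated from true factors that are polynomially weaker. The limit of this separation is (1.1), up to logarithms. The powers of $\log N$ in our estimator were chosen to shorten the proofs, and we have not studied its finite-sample calibration. Nor do we claim that the changing factor numbers reported by LLZ are artefacts. The exact logarithmic factors, the intermediate regime under smoothing alone, and extensions to leverage and to noise that is dependent across cells remain open.

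## Appendix A: Proofs of the main theoretical results

The constants $c,C>0$ may change from line to line. They depend only on $C_0$, except in Section A.1, where they may also depend on the fixed quantities in the proposition. We take $N$ sufficiently large throughout.

### A.1 Proof of Proposition 3.1

Put $\eta=b/\Delta$. For assets $i$ and $i'$ in groups $g$ and $g'$, computing the overlap of two intervals gives
$$\mathsf E(y_{i,j}y_{i',j})=(\Sigma_X)_{ii'}\,\mathcal R_{gg'}(\eta),\qquad \mathcal R_{gg'}(\eta)=1-\eta\iint|u-u'|\,w_g(du)\,w_{g'}(du').$$
Hence $\mathcal R(\eta)=(1-\eta)\mathbf 1\mathbf 1^\top+\eta\mathcal R(1)$. The matrix $\mathcal R(1)$ is the Gram matrix of the functions $w_g*1_{[0,1]}$. These are linearly independent, as their Fourier transforms show. Therefore $\mathcal R(\eta)\asymp\mathbf 1\mathbf 1^\top+\eta I_G$.

The common part of $\mathsf E(y_jy_j^\top)$ is $\mathbb L[\mathcal R(\eta)\otimes I_k]\mathbb L^\top$, where $\mathbb L$ is block diagonal with the groups' loading matrices as blocks. Since $\mathbb L^\top\mathbb L\asymp pI_{Gk}$, this part has rank $Gk$ and eigenvalues of the stated orders. The idiosyncratic part is the Schur product of $\Sigma_U$ with a positive semi-definite matrix whose diagonal entries are at most one, so its norm is at most $C_0$. Weyl's inequality completes the proof. ∎

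### A.2 Proof of Theorem 3.1

Write $x_j=\Lambda f_j+u_j$, where $f_j=\Delta^{-1/2}\int_{t_{j-1}}^{t_j}\sigma_t^F\,dW_t^F$. The triples $(f_j,u_j,e_j)$ are Gaussian and independent over $j$. By Assumption 1,
$$\mathsf{Cov}(f_j)\asymp I_k,\qquad \mathsf{Cov}(u_j)\preceq C_0I_p+P_j,\qquad P_j\succeq0,\quad \mathsf{tr}\,P_j\le\theta_* .$$
Every use of Lemma B.1 below takes $x=C\ell$, with $C$ so large that the failure probability is at most $N^{-2}$. There are $O(\ell)$ values of $r$ and $O(N\ell)$ uses in total, so all the resulting bounds hold together with probability tending to one. Put $r_N=r\wedge N$.

*Step 1: the first block.* By independence over cells, $\mathsf{Cov}(y_j)\succeq\Omega_{j-1}$. Also $\mathsf E\|y_j\|^2\le C\rho p$, because $\theta_*\le Cp$. Hence $\mathsf E\widehat\Psi\succeq\overline\Omega_1-C(\rho p/N)I_p$. Applying Lemma B.1 separately to even and odd $j$ gives
$$\overline\Omega_1\preceq2\widehat\Psi+C(\ell\rho p/N)I_p .$$
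By Markov's inequality, $\mathsf{tr}\,\widehat\Psi\le\ell\rho p$ with probability tending to one. Since $\|\Pi_r\widehat\Psi\Pi_r\|\le\mathsf{tr}\,\widehat\Psi/r$ and $\rho p\ge r_N$, Assumption 2(iii) yields
$$\|\Pi_r\overline\Omega_q\Pi_r\|\le C\ell\rho p/r_N\qquad\text{for all }r\text{ and }q=2,3,4.\tag{A.1}$$
We now condition on a first block for which (A.1) holds. The other three blocks are independent of it and of each other.

*Step 2: covariance bounds.* Fix $r$ and let $L=\Pi_r\Lambda$. Use $H=H_r$ in blocks 2 and 3, and $H=H_0\ge H_r$ in block 4. The number of columns in block $q$ satisfies $M_q\asymp N/H$ and $M_q\ge c\ell^2$. The column (2.4) equals
$$n^{-1/2}\sum_{j=1}^{2H}\big(\phi_jx_{j_0+j}\pm H^{-1}e_{j_0+j}\big),\qquad \phi_j=\frac{(j-1)\wedge(2H-j+1)}H,\tag{A.2}$$
and $\sum_j\phi_j^2=(2H^2+1)/(3H)\in[2H/3,H]$. Thus
$$\Pi_rZ_q(H)=LF_q+E_q,$$
where $F_q$ collects the terms in $f$ and $E_q$ those in $u$ and $e$.

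The columns of $F_q$ are independent, with covariances of order $M_q^{-1}I_k$. Lemma B.1 gives
$$F_qF_q^\top\asymp I_k.\tag{A.3}$$
The columns of $E_q$ are also independent and Gaussian. The covariance of column $a$ is at most
$$Q_{q,a}=2M_q^{-1}(C_0\Pi_r+P_{q,a})+2\Gamma_{q,a},$$
where $P_{q,a}\succeq0$ has trace at most $\theta_*$, and $\Gamma_{q,a}=n^{-1}H^{-2}\sum_j\Pi_r\Omega_j\Pi_r$, the sum running over stretch $a$. Put $\mathcal E=\rho p/H_r^2$. By Assumption 2(ii) and (A.1),
$$\mathsf{tr}\,\Gamma_{q,a}\le C\mathcal E/M_q,\qquad \Big\|\sum_a\Gamma_{q,a}\Big\|\le C\ell\mathcal E/r_N .$$

Let $M=M_2=M_3$. The number inside the ceiling in (2.5) is at least one, and $r^{3/4}r_N^{-1/4}$ increases with $r$. It follows that
$$\mathcal E\le(rr_N)^{1/2}+C\ell^4\theta_*,\qquad \frac rM\le\frac{Cp^{1/2}r^{3/4}}{s\,r_N^{1/4}}\le C\,\frac ps\Big(1+\frac pN\Big)^{1/4}\le C\theta_*^2.\tag{A.4}$$
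Because $s\le N$, we also have $(r/r_N)^{1/2}\le\theta_*$. So $Q_q=\sum_aQ_{q,a}$ satisfies
$$\|Q_q\|\le C(\theta_*+\ell\mathcal E/r_N)\le C\ell^5\theta_*,\qquad q=2,3,4.\tag{A.5}$$
For $q\in\{2,3\}$ and $q'\in\{2,3,4\}$, expand $\mathsf{tr}(Q_{q'}Q_{q,a})$. The terms containing a $P$ matrix total at most $C\theta_*(\|Q_q\|+\|Q_{q'}\|)$. Bounding the other terms and using (A.4),
$$\mathsf{tr}(Q_{q'}Q_{q,a})\le C\ell^5\theta_*^2+\frac CM\Big(r+\mathcal E+\frac{\ell\mathcal E^2}{r_N}\Big)\le C\ell^9\theta_*^2.\tag{A.6}$$

*Step 3: the cross matrices.* Apply Lemma B.1 to the columns of $Q_{q'}^{1/2}E_2$. With (A.5) and (A.6), this gives
$$\|E_2^\top Q_{q'}E_2\|\le C\ell^{10}\theta_*^2,\qquad q'=3,4.\tag{A.7}$$
The scalar case of the same lemma gives, for every $a$,
$$\mathsf{tr}(E_2^\top Q_{3,a}E_2)\le C\ell\,\mathsf{tr}(Q_2Q_{3,a})\le C\ell^{10}\theta_*^2 .$$
Given block 2, the columns of $E_2^\top E_3$ are independent Gaussian vectors. The last two bounds control the sum of their covariances and their individual traces. A further use of Lemma B.1 therefore shows that
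$$\|E_2^\top E_3\|^2\le C\ell^{11}\theta_*^2\le\vartheta^2 .$$
Let $O$ be an orthonormal basis of the range of $L$. The scalar case and (A.5) give $\|O^\top E_q\|_F^2\le C\ell^6\theta_*\le\vartheta$ for $q=2,3$.

Together with (A.3), these are the hypotheses of Lemma B.2. Hence $\Phi_r$ has at most $k$ columns, and
$$\|LF_2V_r\Xi_r^{-1/2}\|\le C,\qquad \Lambda^\top\Phi_r\Phi_r^\top\Lambda\succeq c\Lambda^\top\Pi_r\Lambda-C\vartheta I_k.\tag{A.8}$$

*Step 4: counting.* Summing (A.8) over $r$ gives
$$\Lambda^\top\Phi\Phi^\top\Lambda\succeq c\Lambda^\top\Lambda-C\ell\vartheta I_k\succeq(c\ell^2-C\ell)\vartheta I_k.\tag{A.9}$$
Write $\Phi^\top Z_4(H_0)=\Phi^\top\Lambda F_4+\mathcal N$, where $\mathcal N$ stacks the matrices $\Phi_r^\top E_4$ over $r$. Since $\Phi_r=(LF_2+E_2)V_r\Xi_r^{-1/2}$, the bounds (A.5), (A.7) and (A.8) imply
$$\mathsf E\big(\|\Phi_r^\top E_4\|_F^2\,\big|\,\text{blocks }1,2,3\big)\le\mathsf{tr}(\Phi_r^\top Q_4\Phi_r)\le C\|Q_4\|+\frac C\vartheta\|E_2^\top Q_4E_2\|\le C\ell^5\theta_* .$$
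Summing over $r$ and using Markov's inequality, $\|\mathcal N\|^2\le\vartheta$ with probability tending to one.

The matrix $\Phi^\top\Lambda F_4$ has rank at most $k$. For $k\ge1$, its $k$-th singular value is at least $c\ell\vartheta^{1/2}$ by (A.3) and (A.9). Weyl's inequality gives $\widehat k=k$. All the bounds are uniform over the class. ∎

### A.3 Proof of Theorem 3.2

We use the truncated second-moment method. Suppose $\mathcal L\ge0$, $\mathcal L\,d\mathsf P_0\le d\mathsf P_1$, $\mathsf E_0\mathcal L\to1$ and $\limsup\mathsf E_0\mathcal L^2\le1$. Then $\mathsf E_0(\mathcal L-1)^2\to0$, so the total variation distance between $\mathsf P_0$ and $\mathsf P_1$ tends to zero. We also use the Gaussian integral
$$\int\frac{\varphi_{V+B}\,\varphi_{V+\widetilde B}}{\varphi_V}=\det\big(I-V^{-1}BV^{-1}\widetilde B\big)^{-1/2},\tag{A.10}$$
as in Cai, Ma and Wu (2015). Here $\varphi_V$ is the $\mathsf N(0,V)$ density, and the formula holds when $V^{-1/2}BV^{-1/2}$ and $V^{-1/2}\widetilde BV^{-1/2}$ have norm less than one.

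**Part (i).** Put $\theta'=4\theta=o(p)$. Fix a $p\times k$ matrix $\Lambda_0$ with $\Lambda_0^\top\Lambda_0=pI_k$, and let $P_0$ project onto its range. The alternative will add one column $\lambda$ to $\Lambda_0$. If $\|P_0\lambda\|\le\|\lambda\|/2$ and $2\theta\le\|\lambda\|^2\le p$, then
$$\|\Lambda_0z+\lambda z'\|^2\ge\tfrac12\big(p\|z\|^2+\|\lambda\|^2z'^2\big),$$
so the enlarged loading matrix has strength at least $\theta$.

We use two choices of $\lambda$. The first is $\sqrt{\theta'}\,v$, where $v$ has entries $\pm p^{-1/2}$ and $\|P_0v\|^2\le k/p$. Such a $v$ exists by averaging over signs. The second is drawn from the prior $\mathsf N(0,(\theta'/p)I_p)$, and meets the conditions with probability tending to one.

Adding the same independent $k$-factor component to both hypotheses cannot increase total variation, so we omit it. It remains to show that the two laws, averaged over any priors, merge in total variation. Let $Y=(y_1,\dots,y_N)$, and let $g\sim\mathsf N(0,I_N)$ hold the scaled increments of the added factor. Let $D$ be the $N\times N$ matrix with $1$ on the diagonal and $-1$ just below it. Its singular values are
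$$d_i=2\sin\frac{(2i-1)\pi}{4N+2}\ge\frac i{2N},\qquad i=1,\dots,N.\tag{A.11}$$
By (1.1), every subsequence has a further subsequence in one of the four cases below. In Cases 2–4 we take $\Sigma_U=I_p$.

*Case 1: $\theta'\to0$.* The added factor $\sqrt{\theta'}\,v$ with $\Sigma_U=I_p$ gives the same law as no added factor with $\Sigma_U=I_p+\theta'vv^\top$.

*Case 2: $\theta'=o(p/s^2)$.* Take $e_j=\sqrt{\rho p}\,\xi_jv$ with $\xi\sim\mathsf N(0,I_N)$. Adding the factor $\sqrt{\theta'}\,v$ amounts to shifting $\xi$ by $(\theta'/(\rho p))^{1/2}D^{-1}g$. By convexity and data processing, the Kullback–Leibler divergence is at most
$$\frac{\theta'\,\mathsf E\|D^{-1}g\|^2}{2\rho p}\le\frac{\theta's^2}{2p}\to0 .$$
Pinsker's inequality gives the claim.

*Case 3: $p\ge s$ and $\theta'=o((p/s)^{1/2})$.* Take $\Omega_j=\rho I_p$ and the Gaussian prior on $\lambda$. Under the null, the rows of $Y$ are i.i.d. normal with covariance $V=I_N+\rho DD^\top$. Under the alternative, given $g$, their covariance is $V+(\theta'/p)gg^\top$. By (A.11), $\mathsf{tr}\,V^{-1}\le Cs$, so Lemma B.3 applies.

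*Case 4: $p\ge N$ and $\theta'=\delta(p/m_*)^{1/2}$, where $m_*=s(N/p)^{1/4}$ and $\delta=o(\ell^{-3})$.*

*Construction.* Let $\nu=100N$ and draw a $p\times\nu$ standard Gaussian matrix $\mathsf A$. Under both hypotheses take
$$e_j=(\rho/\nu)^{1/2}\mathsf Az_j,\qquad z_j\ \text{i.i.d. }\mathsf N(0,I_\nu).$$
Given $\mathsf A$, the noise is i.i.d. Gaussian. With prior probability tending to one, all its coordinate variances are at most $2\rho$. We again use the Gaussian prior on $\lambda$.

The matrix $S=(z_j^\top z_{j'})_{j,j'\le N}$ has the Wishart density
$$f(S)\propto(\det S)^\alpha e^{-\mathsf{tr}\,S/2},\qquad \alpha=(\nu-N-1)/2 .$$
By Davidson and Szarek (2001, Theorem II.13), $\mathsf P\{\lambda_{\min}(S)^{1/2}\le\sqrt\nu-\sqrt N-x\}\le e^{-x^2/2}$. So $S\succeq\frac34\nu I_N$ with probability tending to one. Now integrate out $\mathsf A$ and $\lambda$. Given $(S,g)$, the rows of $Y$ are i.i.d. centred normal. Their covariance is
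$$V(S)=I_N+(\rho/\nu)DSD^\top$$
under the null, and $V(S)+(\theta'/p)gg^\top$ under the alternative.

*Splitting the signal.* We hide one part of $gg^\top$ in the fluctuations of $S$ and the rest in those of the rows. For $a=0,\dots,J-1$, where $J=\lfloor\log_2N\rfloor+1$, put $m_a=2^a$. Let $g_a$ be the projection of $g$ onto the eigenvectors of $DD^\top$ with indices in $[m_a,2m_a)$. Define
$$B_g=\frac{\theta'}p\sum_{m_am_{a'}<m_*^2}g_ag_{a'}^\top,\qquad T_g=\frac{\nu\theta'}{\rho p}\sum_{m_am_{a'}\ge m_*^2}(D^{-1}g_a)(D^{-1}g_{a'})^\top .$$
Then
$$V(S)+(\theta'/p)gg^\top=V(S+T_g)+B_g.\tag{A.12}$$
Let $\mathsf P_0$ be the null law of $(S,Y)$, and $\mathsf P_1$ the alternative law of $(S+T_g,Y)$. It suffices to show that these laws merge. We restrict $g$ to
$$\mathcal K=\{g:\|g_a\|^2\le\ell m_a\text{ for all }a\}.$$
By Chernoff's bound, its complement has probability at most $\sum_a(\sqrt2N^{-1/4})^{m_a}\to0$.

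*Two factorisations.* Fix $S_0\succeq(\nu/4)I_N$ and put $V_0=V(S_0)$. Let $U$ and $U'$ be the $N\times J$ matrices with columns
$$U_a=m_a^{-1/4}\,\frac{m_a}N\,(S_0/\nu)^{-1/2}D^{-1}g_a,\qquad U_a'=m_a^{-1/4}\Big(1+\frac{m_a}s\Big)V_0^{-1/2}g_a .$$
By (A.11) and $V_0\succeq I_N+(\rho/4)DD^\top$, each column is $m_a^{-1/4}$ times the image of $g_a$ under a linear map of norm at most $C$. On $\mathcal K$, therefore,
$$\|U\|^2\vee\|U'\|^2\le C\ell\sum_am_a^{1/2}\le\kappa:=C\ell\sqrt N .$$
Moreover,
$$S_0^{-1/2}T_gS_0^{-1/2}=UA_0U^\top,\qquad \frac\rho\nu V_0^{-1/2}DT_gD^\top V_0^{-1/2}=U'A_1U'^\top,\qquad V_0^{-1/2}B_gV_0^{-1/2}=U'A_2U'^\top,$$
with non-random symmetric $J\times J$ matrices $A_0,A_1,A_2$.

The non-zero entries of $A_0$ are
$$\frac{\theta's^2}p(m_am_{a'})^{-3/4}\le\frac{\theta's^2}{p\,m_*^{3/2}}=\frac\delta{\sqrt N}.$$
The non-zero entries of $A_1$ and $A_2$ have the form
$$\frac{\theta'}p\cdot\frac{(m_am_{a'})^{1/4}}{(1+m_a/s)(1+m_{a'}/s)}.$$
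For $A_1$ this is at most $\theta'\sqrt s/p=\delta(p/N)^{1/8}p^{-1/2}\le\delta/\sqrt N$. For $A_2$ it is at most $\theta'\sqrt{m_*}/p=\delta/\sqrt p$. Hence
$$\|A_0\|\vee\|A_1\|\le\frac{J\delta}{\sqrt N},\qquad \|A_2\|\le\frac{J\delta}{\sqrt p},\qquad \kappa\max_i\|A_i\|\le C\ell^2\delta\to0.\tag{A.13}$$
Taking $S_0=\nu I_N$ shows that $\|T_g\|=o(\nu)$ uniformly on $\mathcal K$.

*The second moment.* Let $Y_i$ denote the rows of $Y$, and set
$$\mathcal L(S,Y)=1\{S\succeq\tfrac\nu2I_N\}\;\mathsf E_g\Big[1_{\mathcal K}(g)\,\frac{f(S-T_g)}{f(S)}\prod_{i=1}^p\frac{\varphi_{V(S)+B_g}(Y_i)}{\varphi_{V(S)}(Y_i)}\Big].$$
By (A.12), $\mathcal L\,d\mathsf P_0\le d\mathsf P_1$. By the preceding bounds, $\mathsf E_0\mathcal L\to1$.

Let $\widetilde g$ be an independent copy of $g$, and mark the objects built from it with a tilde. In $\mathsf E_0\mathcal L^2$, integrate out $Y$ by (A.10) and substitute $S=S_0+T_g+T_{\widetilde g}$. The new domain lies inside $\{S_0\succeq(\nu/4)I_N\}$, and the exponential terms in the ratio of Wishart densities cancel. Thus
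$$\mathsf E_0\mathcal L^2\le\int_{S_0\succeq(\nu/4)I_N}\mathsf E_{g,\widetilde g}\big[1_{\mathcal K}(g)1_{\mathcal K}(\widetilde g)\,\mathcal I_1^{\alpha}\,\mathcal I_2^{p/2}\big]f(S_0)\,dS_0,$$
where
$$\mathcal I_1=\frac{\det(S_0+T_g)\det(S_0+T_{\widetilde g})}{\det S_0\,\det S},\qquad \mathcal I_2=\det\big(I_N-V(S)^{-1}B_gV(S)^{-1}B_{\widetilde g}\big)^{-1}.$$
Apply Lemma B.4(i) with $(U,A_0)$, and Lemma B.4(ii) with $(U',A_1,A_2)$. Since $\alpha\le50N$, (A.13) gives
$$\mathcal I_1^\alpha\,\mathcal I_2^{p/2}\le\exp\Big\{CJ^3\delta^2\big(\|U^\top\widetilde U\|_F^2+\|U'^\top\widetilde U'\|_F^2\big)\Big\}.\tag{A.14}$$

Consider the $(a,a')$ entry of either matrix in (A.14). If $m_a\le m_{a'}$, condition on $g\in\mathcal K$ and drop the restriction on $\widetilde g$. The entry is then centred normal, with variance at most $C\ell m_a(m_am_{a'})^{-1/2}\le C\ell$. If $m_a>m_{a'}$, exchange the roles of $g$ and $\widetilde g$. Hölder's inequality over the $2J^2$ entries now yields
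$$\mathsf E_0\mathcal L^2\le(1-CJ^5\ell\delta^2)^{-1/2}\to1 .$$
This proves part (i).

**Part (ii).** Let $p'=\lfloor p/2\rfloor$. For $i\le p'$, let $w_{i,j}$ be the point mass at the midpoint $\bar t_j$ of cell $j$. For $i>p'$, let it put mass $1/2$ at each end of the cell. Under the null there is one factor with unit loadings, and $\Sigma_U=I_p$. The alternative adds a factor $W'$ with loading $(\theta'/p')^{1/2}$ on the first $p'$ assets, where $\theta'=4\theta$. Its strength is at least $\theta'(p-p')/(p+\theta')\ge\theta$.

The variables
$$\xi_j=W^F_{\bar t_j}-\tfrac12\big(W^F_{t_{j-1}}+W^F_{t_j}\big)$$
are i.i.d. $\mathsf N(0,\Delta/4)$. They are independent of $W^U$ and of the values of $W^F$ on the grid. The added factor only shifts $\xi_j$ by $(\theta'/p')^{1/2}W'_{\bar t_j}$. As in Case 2, the Kullback–Leibler divergence is at most $\theta'N^2/p'\to0$. ∎

### A.4 Proof of Theorem 3.3

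In Section 2.3, replace $\widehat\Psi$ by $N^{-1}\sum_j\Omega_j$, $r\wedge N$ by $r$, and $\theta_*$ by $\theta_\circ$. Each $\overline\Omega_q$ is bounded by a constant multiple of the new $\widehat\Psi$. So (A.1) holds with $r$ in place of $r_N$, without Assumption 2(iii). The second bound in (A.4) becomes $r/M\le Cp/s\le C\theta_\circ^2$, and the rest of Section A.2 is unchanged.

If $\theta=o(\theta_\circ)$, every subsequence has a further subsequence in one of Cases 1–3 of Section A.3. In each of these, the two hypotheses share one non-random error covariance. ∎

### A.5 Proof of Proposition 3.2

Write $\Omega$ for the common value of $\Omega_j$. By (A.2), the $M=\lfloor N/(2H)\rfloor$ vectors are i.i.d. normal with covariance proportional to
$$\Sigma_X+c_H\Omega,\qquad c_H=\frac6{2H^2+1}\ge\frac2{H^2}.$$
Use the notation of Section A.3. If $\theta'\le\rho p/H^2$, the added factor $\sqrt{\theta'}\,v$ gives the same law as the admissible noise $\Omega=(\theta'/c_H)vv^\top$. If $\theta'=o((p/M)^{1/2})$, take $\Omega=0$. Then Lemma B.3 applies with $V=I_M$ when $M\le p$, and Case 1 applies when $M>p$. Along subsequences one of these situations occurs, because
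$$\frac{\rho p}{H^2}\vee\Big(\frac pM\Big)^{1/2}\ge\Big(\frac{\rho p}{H^2}\Big)^{1/5}\Big(\frac{pH}N\Big)^{2/5}=p^{3/5}s^{-2/5}.\qquad∎$$

## Appendix B: Technical lemmas and proofs

The first lemma is a form of the matrix Chernoff bound.

**Lemma B.1.** *Let $S_1,\dots,S_M$ be independent positive semi-definite $d\times d$ random matrices with $\mathsf ES_a^m\preceq2^mm!\,\kappa^{m-1}\mathsf ES_a$ for all $m\ge2$. Put $Q=\sum_a\mathsf ES_a$. With probability at least $1-2de^{-x}$,*
$$\tfrac12Q-10\kappa xI_d\preceq\sum_aS_a\preceq\tfrac32Q+10\kappa xI_d .$$
*The moment condition holds if $\|S_a\|\le\kappa$. It also holds if $S_a=zz^\top$ or $S_a=\|z\|^2$, where $z$ is centred Gaussian with $\mathsf E\|z\|^2\le\kappa$.*

**Proof.** For $t=\pm1/(10\kappa)$, the exponential series gives
$$\log\mathsf Ee^{tS_a}\preceq\mathsf Ee^{tS_a}-I_d\preceq(t+|t|/2)\,\mathsf ES_a .$$
Lemma 3.4 of Tropp (2012) states that $\mathsf E\,\mathsf{tr}\exp(\sum_aX_a)\le\mathsf{tr}\exp(\sum_a\log\mathsf Ee^{X_a})$ for independent symmetric matrices $X_a$. Including one constant summand, we obtain
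$$\mathsf E\,\mathsf{tr}\exp\Big\{t\sum_aS_a-(t+|t|/2)Q\Big\}\le d .$$
Markov's inequality gives both bounds.

The moment condition is immediate in the bounded case. For Gaussian $z$, Minkowski's inequality gives $\mathsf E\|z\|^{2m}\le(2m-1)!!\,(\mathsf E\|z\|^2)^m$. Hölder's inequality then gives
$$\mathsf E\big[\|z\|^{2m-2}(v^\top z)^2\big]\le(2m-1)!!\,\kappa^{m-1}\,\mathsf E(v^\top z)^2$$
for every $v$. Finally, $(2m-1)!!\le2^mm!$. ∎

The next lemma is deterministic. It needs no eigenvalue gap and no bound on $\|E_2\|$ or $\|E_3\|$.

**Lemma B.2.** *Let $Z_q=LF_q+E_q$ for $q=2,3$, where $L$ has $k$ columns, and let $O$ be an orthonormal basis of the range of $L$. Suppose that*
$$F_qF_q^\top\asymp I_k,\qquad \|O^\top E_q\|^2\le\vartheta,\qquad \|E_2^\top E_3\|\le\vartheta .$$
*Let $\Xi$ and $V$ contain the singular values of $K=Z_2^\top Z_3$ that exceed $2\vartheta$ and their left singular vectors. Then $\Phi=Z_2V\Xi^{-1/2}$ has at most $k$ columns, and*
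$$\|LF_2V\Xi^{-1/2}\|\le C,\qquad L^\top\Phi\Phi^\top L\succeq cL^\top L-C\vartheta I_k .$$

**Proof.** The case $L=0$ is immediate. Otherwise put $L_0=O^\top L$, $A=O^\top Z_2$ and $B=O^\top Z_3$. We omit identity matrices. Since
$$K-A^\top B=E_2^\top E_3-E_2^\top OO^\top E_3$$
has norm at most $2\vartheta$, at most $k$ singular values are retained.

The hypotheses imply
$$AA^\top+\vartheta\asymp L_0L_0^\top+\vartheta\asymp BB^\top+\vartheta.\tag{B.1}$$
Multiplying by $A^\top$ on the left and $A$ on the right gives
$$(A^\top A)^2+\vartheta A^\top A\asymp A^\top BB^\top A+\vartheta A^\top A .$$
For every $\epsilon>0$ we have $\vartheta A^\top A\preceq\epsilon(A^\top A)^2+\vartheta^2/(4\epsilon)$. Taking $\epsilon$ small and using $\|K-A^\top B\|\le2\vartheta$, we obtain
$$(A^\top A)^2+\vartheta^2\asymp KK^\top+\vartheta^2.\tag{B.2}$$
Let $|K|=(KK^\top)^{1/2}$. Since the square root is operator monotone,
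$$A^\top A+\vartheta\asymp|K|+\vartheta.\tag{B.3}$$
Thus $V^\top A^\top AV\preceq C\Xi$. As $L_0F_2=A-O^\top E_2$ and $\Xi\succeq2\vartheta$, the first bound follows.

For $x\ge0$ we have $x^{-1}1\{x>2\vartheta\}\ge(x+\vartheta)^{-1}-3\vartheta(x^2+\vartheta^2)^{-1}$. Apply this to $|K|$ and invert (B.2) and (B.3) to get
$$V\Xi^{-1}V^\top\succeq c(A^\top A+\vartheta)^{-1}-C\vartheta\big[(A^\top A)^2+\vartheta^2\big]^{-1}.$$
The singular value decomposition of $A$ then gives
$$AV\Xi^{-1}V^\top A^\top\succeq c-C\vartheta(AA^\top+\vartheta)^{-1}.$$
Finally, $L^\top\Phi=L_0^\top AV\Xi^{-1/2}$, and $L_0^\top(AA^\top+\vartheta)^{-1}L_0\preceq C$ by (B.1). This proves the second bound. ∎

We next record a version of the standard lower bound for detecting one spike.

**Lemma B.3.** *Let $V\succeq I$ with $\mathsf{tr}\,V^{-1}\le m=O(p)$, and suppose $\delta^2=\theta^2m/p\to0$. Let $g$ be standard normal. Then the total variation distance between $\mathsf N(0,V)^{\otimes p}$ and the mixture over $g$ of $\mathsf N(0,V+(\theta/p)gg^\top)^{\otimes p}$ tends to zero.*

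**Proof.** Put $v=V^{-1/2}g$ and restrict to $\|v\|^2\le m\delta^{-1/2}$, an event of probability at least $1-\delta^{1/2}$. On it, $(\theta/p)\|v\|^2\le(\delta m/p)^{1/2}\to0$. By (A.10), the second moment of the truncated likelihood ratio is the truncated expectation of
$$\big[1-(\theta/p)^2(v^\top\widetilde v)^2\big]^{-p/2}\le\exp\{\theta^2(v^\top\widetilde v)^2/p\},$$
where $\widetilde v$ is an independent copy of $v$. Given $v$, the variable $v^\top\widetilde v$ is centred normal with variance at most $\|v\|^2$. The second moment is therefore at most $(1-2\delta^{3/2})^{-1/2}\to1$. ∎

The following bounds are quadratic in the overlap of two low-rank perturbations.

**Lemma B.4.** *Let $U,\widetilde U$ be $N\times J$ matrices with squared norms at most $\kappa$, and put $O=U^\top\widetilde U$. Let $A_1,A_2$ be symmetric with $\kappa\|A_i\|\le1/10$. Define $K_i=UA_iU^\top$, $\widetilde K_i=\widetilde UA_i\widetilde U^\top$ and $\Theta=I+K_1+\widetilde K_1$. Then*

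*(i) $\det(I+K_1)\det(I+\widetilde K_1)/\det\Theta\le\exp(8J\|A_1\|^2\|O\|^2)$;*

*(ii) $\det(I-\Theta^{-1}K_2\Theta^{-1}\widetilde K_2)^{-1}\le\exp(8J\|A_2\|^2\|O\|^2)$.*

**Proof.** A real $J\times J$ matrix $X$ with $\|X\|\le1/2$ satisfies
$$\det(I-X)\ge(1-\|X\|)^J\ge e^{-2J\|X\|}.\tag{B.4}$$

For (i), note that $\Theta=(I+K_1)(I+\widetilde K_1)-K_1\widetilde K_1$. Also $(I+K_1)^{-1}K_1=UA'U^\top$, where $A'=(I+A_1U^\top U)^{-1}A_1$ has norm at most $2\|A_1\|$. Define $\widetilde A'$ in the same way. By Sylvester's identity, the ratio in (i) equals $\det(I-A'O\widetilde A'O^\top)^{-1}$. Now apply (B.4).

For (ii), the determinant equals $\det(I-A_2O_*A_2O_*^\top)$, where
$$O_*=U^\top\Theta^{-1}\widetilde U=\sum_{m\ge0}(-1)^mU^\top(K_1+\widetilde K_1)^m\widetilde U .$$
The term of order $m$ expands into $2^m$ products. Each has $m$ factors $A_1$ and $m+1$ Gram factors of norm at most $\kappa$. At least one of the Gram factors is $O$, because the product begins with $U^\top$ and ends with $\widetilde U$. Hence $\|O_*\|\le\|O\|\sum_m(2\kappa\|A_1\|)^m\le2\|O\|$, and (B.4) applies again. ∎

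The last lemma shows that Theorem 3.1 covers random asynchronous designs.

**Lemma B.5.** *Let Assumptions 1 and 3 hold. Let the design of cell $j$ consist of the measures $w_{1,j},\dots,w_{p,j}$, shifted to $[0,\Delta]$, and a covariance matrix $\Upsilon_j$ with trace at most $C_0\rho p$. Suppose the designs are i.i.d. and independent of the Brownian motions. Given the designs, let the vectors $\varepsilon_j\sim\mathsf N(0,\Delta\Upsilon_j)$ be independent of each other and of the Brownian motions. Then, with probability tending to one, the conditional model satisfies Assumption 2 with a larger constant.*

**Proof.** Part (i) is clear. Let $D_j(t)$ be diagonal with entries $w_{i,j}([t_{j-1},t))\in[0,1]$. Then
$$\Omega_j=\frac1\Delta\int_{t_{j-1}}^{t_j}D_j(t)\Sigma_X(t)D_j(t)\,dt+\Upsilon_j,$$
which gives part (ii).

Define $\Omega_j^\circ$ by the same formula with $\Lambda\Lambda^\top$ in place of $\Sigma_X(t)$. Assumption 1 gives $\Sigma_X(t)+\theta_*I_p\asymp\Lambda\Lambda^\top+\theta_*I_p$, and hence $\Omega_j+\theta_*I_p\asymp\Omega_j^\circ+\theta_*I_p$. The matrices $\Omega_j^\circ$ are i.i.d. with norm at most $C\rho p$. By Lemma B.1, with probability tending to one each of their block averages lies between $\frac12\mathsf E\Omega_1^\circ-C(\ell\rho p/N)I_p$ and $\frac32\mathsf E\Omega_1^\circ+C(\ell\rho p/N)I_p$. Since $\rho\ge1$, (1.1) gives $\theta_*\le C(1+\rho p/N)$. Part (iii) follows. ∎
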